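# A replica symmetry threshold for *stationarized* blirp local entropies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *local entropy* measures that appear in Stojnic's large deviation stationarization of *bilinearly indexed random processes* (blirp). A reference point is drawn with probability proportional to the $p$-th power of a local partition function, and two replicas are drawn around it. The stationarization, like the replica calculations before it, postulates that their overlap concentrates. We ask when this is automatic, and find that $p=1$ is a sharp threshold. On the $n$-dimensional cube, the largest mean conditional variance of the overlap, over all models, is of order $1/(n(p-1))$ above the window $|p-1|\le n^{-1/2}$, of order $n^{-1/2}$ inside it, and of order $1-p$ below it. The upper bounds hold for every realization of the disorder, with no perturbation and no averaging over parameters. For spherical references and $p>1$ we also find a model-independent formula for the overlap, valid with Gaussian tails. As an application, the local magnetizations of the Little model and of smooth binary perceptrons satisfy the TAP equations at every temperature and density whenever $p\ge1$.

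**Index Terms: Random processes; local entropy; overlap concentration; stationarization; TAP equations.**

## 1 Introduction

Interpolation turns a comparison of random processes into an exact formula once the overlaps are under control. For bilinear processes, Stojnic formulated the required control as a stationarized fully lifted frame [3]. He later extended it to large deviation functionals [1, 2]. The extension is aimed at the *local entropies* of Baldassi, Ingrosso, Lucibello, Saglietti and Zecchina [4, 5], which describe rare dense regions in the solution spaces of hard random problems. One weights a reference $\bar x$ by $Z(\bar x)^p$, where $Z(\bar x)$ is the partition function of the configurations $x$ near $\bar x$.

These works share an assumption. In [5], replica symmetry is broken among the references but is assumed to hold around each of them. In [1], any number of lifting levels is allowed, yet two replicas attached to the same reference receive a single overlap parameter. Their law is the measure $\gamma_{22}$, and overlap concentration is a hypothesis of the main theorem [1, Theorem 3]. Since the system around a reference is itself a spin glass in an external field, one would expect the assumption to fail at low temperature.

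We ask for which $p$ the assumption holds *for every model*. For binary references, the worst-case variance of the overlap given the reference turns out to be, up to constants,

$$
\varepsilon_n(p)=\begin{cases}1-p, & p\le 1-n^{-1/2},\\ n^{-1/2}, & |p-1|\le n^{-1/2},\\ \dfrac1{n(p-1)}, & p\ge 1+n^{-1/2}.\end{cases}\tag{1}
$$

Thus any fixed $p>1$ forces the variance to be $O(1/n)$, as it is for independent spins, however glassy the original model is. No fixed $p<1$ forces concentration at all. For spherical references we also identify the value of the overlap. We then derive the TAP equations, which are the dense form of the belief propagation equations used in [5] to evaluate local entropies.

The closest earlier results concern $p=1$, where $\bar x$ is a noisy observation of $x$. The pinning lemma [6, 7], stochastic localization [8, 9] and replica symmetry in Bayesian inference [10] give decorrelation after averaging over the noise level. For Gaussian noise at a fixed level, sharp distribution-free bounds on the posterior covariance appear in [11], so we claim no priority for the phenomenon at exactly $p=1$. For $p\ne1$ the reference is no longer the output of a memoryless channel.

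A threshold at exponent one also occurs in Talagrand's computation of the real moments of mixed spin glass partition functions [12]. There all of the Gaussian disorder is annealed, whereas here the model is arbitrary and stays quenched. Rigorous forms of the TAP equations [13, 14] are known at high temperature [15, 16], and at low temperature for states of mixed spin glasses [17, 18].

Section 2 treats binary references and Section 3 spherical ones. Section 4 carries both results to the interpolating path of [1], at any level of lifting. Section 5 proves the TAP equations.

## 2 Overlap fluctuations – binary references

Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries, and let $\mathcal X,\bar{\mathcal X},\mathcal Y$ be finite lists of vectors. Up to normalization and an auxiliary scalar Gaussian term, the functional of [1] is

$$
\log\sum_{\bar x\in\bar{\mathcal X}}Z(\bar x)^p,\qquad Z(\bar x)=\sum_{x\in\mathcal X}\Big(\sum_{y\in\mathcal Y}e^{\beta(y^TGx+f_{\bar x}(x))}\Big)^s ,\tag{2}
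$$

with $\beta,p>0$ and $s\neq0$. In this section $\bar{\mathcal X}=\{-1,1\}^n$, the elements of $\mathcal X$ are binary, and $s\beta f_{\bar x}(x)=\kappa\bar x^Tx$ with $\kappa>0$. The coupling factors out of the sum over $y$, so

$$
Z(\bar x)=\sum_{x\in\{-1,1\}^n}\mu(x)e^{\kappa\bar x^Tx}
$$

for a weight $\mu\ge0$ that does not depend on $\bar x$.

We allow *any* nonzero $\mu\ge0$, for example the indicator of the solution set of a binary perceptron. Conversely, every integer-valued $\mu$ arises from (2): list $x$ exactly $\mu(x)$ times and take $\mathcal Y=\{0\}$.

As in [1], set

$$
\gamma_{00}(\bar x)=\frac{Z(\bar x)^p}{\sum_{\bar z}Z(\bar z)^p},\qquad \gamma_0(x;\bar x)=\frac{\mu(x)e^{\kappa\bar x^Tx}}{Z(\bar x)},\qquad \gamma_{22}=\gamma_{00}(\bar x)\gamma_0(x;\bar x)\gamma_0(x';\bar x).\tag{3}
$$

We write $\langle\cdot\rangle$ for the average over $x,x'$ given $\bar x$, and $\mathbb E$ for the average over $\bar x\sim\gamma_{00}$. Let $R=x^Tx'/n$, let $\hat x=\langle x\rangle$, and let $C=\langle xx^T\rangle-\hat x\hat x^T$. The quantity of interest is

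$$
V(\mu)=\mathbb E\big\langle(R-\langle R\rangle)^2\big\rangle=\frac1{n^2}\,\mathbb E\big(\|C\|_F^2+2\hat x^TC\hat x\big).\tag{4}
$$

Fix $P\ge2$ and let $p\in[1/P,P]$. Throughout this section, $K$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $P$. They may change from line to line.

### 2.1 Bounding $V(\mu)$ from above

Let $L=\log Z$, and define

$$
a_i=\tfrac12\big(L|_{\bar x_i=1}-L|_{\bar x_i=-1}\big),\qquad w_i=e^{-p\bar x_ia_i}.
$$

Note that $|a_i|\le\kappa$. For $i\neq j$, an $(i,j)$-*face* is a set of four references that agree outside coordinates $i$ and $j$. On a face put $\sigma=\bar x_i$ and $\tau=\bar x_j$. Then

$$
L=L_0+\sigma a+\tau b+\sigma\tau d,\qquad a_i=a+\tau d,\qquad a_j=b+\sigma d,
$$

where $L_0,a,b,d$ depend only on the face and $|a|,|b|,|d|\le\kappa$.

Flipping $\bar x_i$ multiplies $Z$ by $\langle e^{-2\kappa\sigma x_i}\rangle$, and $e^{-2\kappa\sigma x_i}=\cosh2\kappa-\sigma x_i\sinh2\kappa$. One flip changes $L$ by $-2\sigma a_i$. Flipping both coordinates changes it by $-2\sigma a_i-2\tau a_j+4\sigma\tau d$. Therefore

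$$
\hat x_i=\sigma\,\frac{\cosh2\kappa-e^{-2\sigma a_i}}{\sinh2\kappa},\qquad C_{ij}=\frac{e^{-2\sigma a_i-2\tau a_j}}{\sinh^22\kappa}\,\sigma\tau\big(e^{4\sigma\tau d}-1\big).\tag{5}
$$

For a function $\phi$ of the face, define

$$
\mathcal S(\phi)=\sum_{i\ne j}\ \sum_{(i,j)\text{-faces}}\frac{4e^{pL_0}}{\sum_{\bar z}Z(\bar z)^p}\,\phi,\qquad U=\mathcal S(d^2).
$$

Since $|L-L_0|\le3\kappa$ and $|C_{ij}|\le K|d|$, we have

$$
\mathbb E\|C\|_F^2\le n+KU.\tag{6}
$$

The weights $w_i$ are chosen so that $e^{pL}w_iw_j=e^{pL_0-p\sigma\tau d}$. If $\operatorname{Av}$ denotes the uniform average over $\sigma,\tau\in\{-1,1\}$, then for any functions $F_{ij}$ of the reference,

$$
\sum_{i\ne j}\mathbb E\,w_iw_jF_{ij}=\mathcal S\big(\operatorname{Av}e^{-p\sigma\tau d}F_{ij}\big).\tag{7}
$$

We apply (7) to five double sums, arranged in two groups. In each sum the diagonal $i=j$ contributes $O(n)$. The first group bounds $U$, and the second bounds the remaining term in (4).

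#### 2.1.1 $T_1$–group

Set

$$
A=\sum_iw_i\bar x_ie^{a_i},\qquad W=\sum_iw_i,\qquad z_i=\mathbf 1\{\bar x_i=-1\}\sinh(2\kappa)\,w_ie^{-a_i},
$$

and

$$
T_{1,1}=\mathbb EA^2,\qquad T_{1,2}=\mathbb E\,z^TCz,\qquad T_{1,3}=\mathbb E\,AW.
$$

The first two terms are nonnegative. We will see that their first order parts in $d$ cancel in $T_{1,1}+pT_{1,2}$, and that the remainder has the sign of $1-p$.

***Determining* $T_{1,1}$.** Here $F_{ij}=\sigma\tau e^{a+b+(\sigma+\tau)d}$. Averaging over the four corners gives

$$
T_{1,1}=O(n)+\tfrac12\mathcal S\Big(e^{a+b-pd}\big(\cosh2d-e^{2pd}\big)\Big).\tag{8}
$$

***Determining* $T_{1,2}$.** Only the corner $\sigma=\tau=-1$ contributes. By (5), at that corner $F_{ij}=e^{a+b-2d}(e^{4d}-1)$. Hence

$$
T_{1,2}=O(n)+\tfrac12\mathcal S\big(e^{a+b-pd}\sinh2d\big).\tag{9}
$$

***Determining* $T_{1,3}$.** Here $F_{ij}=\sigma e^a(\cosh d+\tau\sinh d)$. Since $e^{-p\sigma\tau d}=\cosh pd-\sigma\tau\sinh pd$, we obtain

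$$
T_{1,3}=O(n)-\mathcal S\big(e^a\sinh(pd)\sinh d\big).\tag{10}
$$

#### 2.1.2 $T_2$–group

Set

$$
\chi_\sigma(a)=\sigma e^{(p-2)\sigma a}\,\frac{\cosh2\kappa-e^{-2\sigma a}}{\sinh^22\kappa},\qquad \varphi=\frac{\chi_1+\chi_{-1}}2,
$$

and

$$
T_{2,1}=\mathbb E\,\hat x^TC\hat x,\qquad T_{2,2}=\mathbb E\Big(\sum_iw_i\bar x_i\varphi(a_i)\Big)^2 .
$$

***Determining* $T_{2,1}$.** By (5), $F_{ij}=\chi_\sigma(a_i)\chi_\tau(a_j)\,\sigma\tau(e^{4\sigma\tau d}-1)$. Thus $e^{-p\sigma\tau d}F_{ij}=4d\,\chi_\sigma(a)\chi_\tau(b)+O(d^2)$, and

$$
T_{2,1}=4\,\mathcal S\big(d\,\varphi(a)\varphi(b)\big)+O(n+U).
$$

***Determining* $T_{2,2}$.** Here $F_{ij}=\sigma\tau\varphi(a+\tau d)\varphi(b+\sigma d)$. Expand $e^{-p\sigma\tau d}F_{ij}$ to first order in $d$. The only term with nonzero average is $-pd\,\varphi(a)\varphi(b)$, so

$$
T_{2,2}=-p\,\mathcal S\big(d\,\varphi(a)\varphi(b)\big)+O(n+U).
$$

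Since $T_{2,2}\ge0$, the last two displays give

$$
\mathbb E\,\hat x^TC\hat x\le K(n+U).\tag{11}
$$

#### 2.1.3 Combining the two groups

For every real $h$,

$$
e^{ph}-\cosh h-p\sinh h=(p^2-1)\int_0^h\sinh(h-v)\,e^{pv}\,dv.\tag{12}
$$

Indeed, both sides solve $g''-g=(p^2-1)e^{ph}$ with $g(0)=g'(0)=0$. For $|h|\le2\kappa$, of either sign, the integral lies between $h^2/K$ and $Kh^2$.

Using (12) with $h=2d$ in (8) and (9), we find

$$
T_{1,1}\le T_{1,1}+pT_{1,2}\le Kn-(p-1)U',\tag{13}
$$

where

$$
U'=\frac{p+1}2\,\mathcal S\Big(e^{a+b-pd}\int_0^{2d}\sinh(2d-v)e^{pv}dv\Big)\in[U/K,\,KU].
$$

Next, $e^a\sinh(pd)\sinh d\ge d^2/K$ and $W\le Kn$. So (10) and the Cauchy–Schwarz inequality give $U'\le Kn(1+\sqrt{T_{1,1}})$. Fix a constant $K_1$ such that $U'^2\le K_1n^2(1+T_{1,1})$, and put $\bar U=U'/(K_1n^2)$. Inserting (13) yields

$$
\bar U^2+(p-1)\bar U\le K/n.\tag{14}
$$

For all $p$ this implies $\bar U\le(1-p)_++\sqrt{K/n}$. For $p>1$ it also implies $\bar U\le K/(n(p-1))$. Hence $U\le Kn^2\varepsilon_n(p)$. As $1/n\le K\varepsilon_n(p)$, equations (4), (6) and (11) now give

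$$
V(\mu)\le K\varepsilon_n(p).\tag{15}
$$

### 2.2 Bounding $\sup_\mu V(\mu)$ from below

The examples are products of random energy models [19], tuned close to their freezing point. We first construct a single block of dimension $k\ge k_0$, where $k_0\geq4$ is a large integer depending only on $\kappa$. For this construction assume $p\le1+k^{-1/2}$.

Put

$$
\eta=\max\Big\{\frac{1-p}2,\,k^{-1/2}\Big\}\le\frac12,\qquad \frac{\pi}{1-\pi}=e^{2\kappa(1-\eta)},\qquad j_0=\lfloor k\pi\rfloor,\qquad \rho_j=e^{2\kappa(j-j_0)}.
$$

Let $B_j$ be the $\mathrm{Binomial}(k,\pi)$ probabilities. By Stirling's formula, $B_j\le K/\sqrt k$ for all $j$, and $B_j\ge1/(K\sqrt k)$ when $|j-j_0|\le\sqrt k$. Define

$$
\lambda_j=\eta\sqrt k\,B_j\,\rho_j^{\eta-1}.
$$

By the choice of $\pi$, the ratio $\lambda_j/\binom kj$ does not depend on $j$. Let the weights $\mu(x)$, $x\in\{-1,1\}^k$, be independent Poisson variables with this ratio as their mean. Write $\mathbb E_\mu$ for the average over them.

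Fix $\bar x$, and let $N_j$ be the total weight of the points that agree with $\bar x$ in exactly $j$ coordinates. The $N_j$ are independent Poisson variables with means $\lambda_j$, and

$$
Z(\bar x)=e^{\kappa(2j_0-k)}\,Y,\qquad Y=\sum_jN_j\rho_j .
$$

***Bounding* $\mathbb E_\mu Y^p$.** Suppose first that $\eta=k^{-1/2}$. Hoeffding's lemma gives $\sum_jB_j\rho_j^v\le K$ for $|v|\le2k^{-1/2}$. In particular $\mathbb E_\mu Y\le K$, which bounds $\mathbb E_\mu Y^p$ when $p\le1$. When $1<p\le1+k^{-1/2}$, Poisson integration by parts, subadditivity and Jensen's inequality give

$$
\mathbb E_\mu Y^p=\sum_j\lambda_j\rho_j\,\mathbb E_\mu(Y+\rho_j)^{p-1}\le(\mathbb E_\mu Y)^p+\sum_jB_j\rho_j^{p-1+\eta}\le K.
$$

Suppose next that $\eta=(1-p)/2$. Then $p<1$ and $\lambda_j\le K\eta\rho_j^{\eta-1}$, so

$$
\mathbb E_\mu Y^p\le\Big(\sum_{j\le j_0}\lambda_j\rho_j\Big)^p+\sum_{j>j_0}\lambda_j\rho_j^p\le\Big(K\eta\sum_{j\le j_0}\rho_j^\eta\Big)^p+K\eta\sum_{j>j_0}\rho_j^{-\eta}\le K.
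$$

In all cases,

$$
\mathbb E_\mu Y^p\le K.\tag{16}
$$

***Bounding* $\mathbb E_\mu Y^p\|C\|_F^2$.** We take the integrand to be zero when $\mu\equiv0$. Let $M$ be the mean of $\sum_{j<j_0}N_j\rho_j$. The levels $1\le j_0-j\le1/\eta$ show that $M\ge1/K$, and the variance of this sum is at most $M$. By the Paley–Zygmund inequality, the sum is at least $M/2$ with probability at least $1/K$. Together with (16) and Markov's inequality, this shows that, for a large enough $K$,

$$
Y'=Y-N_{j_0}\in[1/K,K]\quad\text{with probability at least }1/K.
$$

Independently, $N_{j_0}=1$ with probability $\lambda_{j_0}e^{-\lambda_{j_0}}\ge\eta/K$.

On the intersection of these two events, let $x^*$ be the point at level $j_0$. Let $\tilde x$ be the $\gamma_0$-barycenter of all the other points. The law of total variance gives

$$
C\succeq\frac{Y'}{(1+Y')^2}(x^*-\tilde x)(x^*-\tilde x)^T,
$$

so $\|C\|_F\ge\|x^*-\tilde x\|^2/K$. Given the other points, $x^*$ is uniform on its level, and each of its coordinates has variance $4j_0(k-j_0)/k^2\ge1/K$. By Jensen's inequality, the conditional mean of $\|x^*-\tilde x\|^4$ is at least $k^2/K$. Consequently

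$$
\mathbb E_\mu Y^p\|C\|_F^2\ge\eta k^2/K.\tag{17}
$$

Sum (16) and (17) over $\bar x$. For a large enough $K$, the random variable $\sum_{\bar x}Y^p(\|C\|_F^2-\eta k^2/K)$ has positive mean. Some nonzero realization of $\mu$ therefore satisfies

$$
\mathbb E\|C\|_F^2\ge\eta k^2/K.\tag{18}
$$

### 2.3 Matching the two bounds

We can now state the main result.

**Theorem 1.** *Let $\kappa>0$ and $P\ge2$. There is $K=K(\kappa,P)$ such that, for all $n\ge1$ and all $p\in[1/P,P]$,*

$$
\frac{\varepsilon_n(p)}K\ \le\ \sup_\mu\frac{\mathbb E\|C\|_F^2}{n^2}\ \le\ \sup_\mu V(\mu)\ \le\ K\varepsilon_n(p).
$$

*Here $\varepsilon_n(p)$ is given by (1), and the suprema run over all nonzero $\mu:\{-1,1\}^n\to[0,\infty)$. The lower bound is attained by integer-valued weights.*

*Proof.* The middle inequality follows from (4), and the last one is (15). For the first we distinguish three cases.

*(i) $n\ge k_0$ and $p\le1+n^{-1/2}$.* Apply (18) with $k=n$.

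*(ii) $1+n^{-1/2}<p\le1+k_0^{-1/2}$.* Let $k=\lfloor(p-1)^{-2}\rfloor$, so that $k_0\le k\le n$ and $p\le1+k^{-1/2}$. Take the product of $\lfloor n/k\rfloor$ copies of the block from (18), with constant weight on the remaining coordinates. Both $\gamma_{00}$ and $\gamma_0$ factor over the blocks. Hence

$$
\mathbb E\|C\|_F^2\ge\lfloor n/k\rfloor\,\frac{k^{3/2}}K\ge\frac n{K(p-1)}.
$$

*(iii) All other $n$ and $p$.* Here $\varepsilon_n(p)\le K/n$, and $\mu\equiv1$ gives $\|C\|_F^2=n/\cosh^4\kappa$. ∎

In physical terms, for $p>1$ the spin glass susceptibility $\frac1n\mathbb E\sum_{i,j}C_{ij}^2$ around the reference is at most $K/(p-1)$. It cannot diverge in any model at any temperature.

The restriction to bounded $p$ is necessary. Let $\mu$ be the sum of two i.i.d. product weights with different positive biases, scaled to contribute equally to $Z(1,\dots,1)$. As $p\to\infty$ at fixed $n$, the measure $\gamma_{00}$ concentrates on $(1,\dots,1)$. There $\gamma_0$ is an even mixture of two distinct product measures, and the overlap variance is of order one.

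## 3 Overlap fluctuations – spherical references

The proof of [1, Theorem 3] singles out rotation invariant references as being of particular interest. In that setting the overlap can be computed.

Let $n\ge2$ and $p>1$. Let $\mu$ be any finite nonzero measure on the unit sphere of $\mathbb R^n$, and let $s\beta f_{\bar x}(x)=nF(\bar x^Tx)$ with $F\in C^2[-1,1]$. Thus

$$
Z(\bar x)=\int e^{nF(\bar x^Tx)}\mu(dx).
$$

Define $\gamma_{00},\gamma_0,\gamma_{22}$ as in (3), with the sum over references replaced by the uniform integral over the sphere. Put

$$
R=x^Tx',\qquad \delta=\bar x^Tx,\qquad \delta'=\bar x^Tx',
$$

and

$$
\Delta=F'(\delta')(R-\delta\delta')+\frac{F'(\delta)(1-\delta^2)-\delta}{p-1}.
$$

In this section $K$ depends only on $p$ and on bounds for $|F'|$ and $|F''|$.

We move the reference towards the first replica. For fixed $x$, let $\Psi_\theta$ be the flow on the sphere of the vector field $\bar x\mapsto x-(\bar x^Tx)\bar x$. Its velocity has norm at most $1$ and its acceleration has norm at most $2$. Hence, for all real $\theta$,

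$$
F\big(\Psi_\theta(\bar x)^Tx'\big)=F(\delta')+\theta F'(\delta')(R-\delta\delta')+O(\theta^2).\tag{19}
$$

This includes the case $x'=x$, where $R-\delta\delta'=1-\delta^2$. The divergence of the field is $-(n-1)\delta$, so the Jacobian of $\Psi_\theta$ is

$$
J_\theta=\exp\big(-n\theta\delta+O(n\theta^2+1)\big).\tag{20}
$$

Given $x$, the reference has density proportional to $Z(\bar x)^{p-1}e^{nF(\bar x^Tx)}$. The change of variables $\bar x\mapsto\Psi_\theta(\bar x)$ therefore gives

$$
1=\mathbb E_{\bar x,x}\Big[J_\theta\,e^{nF(\Psi_\theta(\bar x)^Tx)-nF(\delta)}\Big\langle e^{nF(\Psi_\theta(\bar x)^Tx')-nF(\delta')}\Big\rangle_{x'}^{p-1}\Big],
$$

where $\langle\cdot\rangle_{x'}$ averages over $x'\sim\gamma_0(\cdot\,;\bar x)$ only. By (19) and (20),

$$
\mathbb E_{\bar x,x}\big\langle e^{n\theta\Delta}\big\rangle_{x'}^{p-1}\le e^{K(n\theta^2+1)}.\tag{21}
$$

This leads to the following result.

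**Theorem 2.** *For every $p>1$, every $\mu$ as above and every $\epsilon>0$,*

$$
\gamma_{22}\big(|\Delta|\ge\epsilon\big)\le Ke^{-n\epsilon^2/K}.
$$

*In particular, for $F(\delta)=\kappa\delta$ with $\kappa>0$, outside an event of that probability,*

$$
\Big|R-\delta\delta'-\frac{\delta^2+\delta/\kappa-1}{p-1}\Big|\le\frac\epsilon\kappa.\tag{22}
$$

*Proof.* If $p\ge2$, the left side of (21) is at least $(\mathbb E\langle e^{n\theta\Delta}\rangle)^{p-1}$ by convexity. If $1<p\le2$, it is at least $\mathbb E\langle e^{n(p-1)\theta\Delta}\rangle$ by concavity. In both cases $\mathbb E\langle e^{n\theta\Delta}\rangle\le e^{K(n\theta^2+1)}$ for all real $\theta$. Chernoff's bound completes the proof. ∎

Neither $G$ nor the sets $\mathcal X,\mathcal Y$ appear in (22). The model affects the overlap only through the distances from the replicas to the reference.

## 4 The interpolating path – $r$-th level of lifting

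We recall the interpolation of [1], with $\mathbf m_1=1$, the limiting value used in its stationarization theorem. Let $t\in[0,1]$ and $\mathbf m_2,\dots,\mathbf m_r>0$. Let $1\ge\mathbf p_0\ge\dots\ge\mathbf p_{r+1}=0$, and let $\mathbf q$ satisfy the same conditions.

For $1\le k\le r+1$, let $\mathcal U_k=(u^{(4,k)},u^{(2,k)},h^{(k)})$ be independent standard normal vectors in $\mathbb R\times\mathbb R^m\times\mathbb R^n$. The term $y^TGx$ in (2) is replaced by

$$
\begin{aligned}
D(x,y)=\sqrt t\,y^TGx+\sum_{k=1}^{r+1}\Big(&\sqrt{t(\mathbf p_{k-1}\mathbf q_{k-1}-\mathbf p_k\mathbf q_k)}\,\|x\|\|y\|u^{(4,k)}\\
&+\sqrt{(1-t)(\mathbf p_{k-1}-\mathbf p_k)}\,\|x\|\,y^Tu^{(2,k)}\\
&+\sqrt{(1-t)(\mathbf q_{k-1}-\mathbf q_k)}\,\|y\|\,x^Th^{(k)}\Big).
\end{aligned}
$$

For $x\in\mathcal X$ set

$$
\mu(x)=\mathbb E_{\mathcal U_1}\Big(\sum_{y\in\mathcal Y}e^{\beta D(x,y)}\Big)^s,\tag{23}
$$

and let $Z$ be the local partition function of this weight. Put

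$$
\zeta_1=\sum_{\bar x}Z(\bar x)^p,\qquad \zeta_k=\mathbb E_{\mathcal U_k}\zeta_{k-1}^{\mathbf m_k/\mathbf m_{k-1}}\quad(2\le k\le r).
$$

Given $(G,\mathcal U_{r+1})$, the measure $\gamma_{22}^{(r)}$ of [1] first draws $\mathcal U_r,\dots,\mathcal U_2$ in turn, with densities $\zeta_{k-1}^{\mathbf m_k/\mathbf m_{k-1}}/\zeta_k$. It then draws $(\bar x,x,x')$ from the measure $\gamma_{22}$ of the weight (23), and finally draws $y,y'\in\mathcal Y$. Let $\mathbb E^{(r)}$ and $\operatorname{Var}^{(r)}$ refer to this law, averaged also over $(G,\mathcal U_{r+1})$.

For unit vectors, this measure enters the $t$-derivative of the interpolating function through the term

$$
\phi_{22}^{(r)}=s(p-1)\,\mathbb E^{(r)}\big[(\mathbf p_1-x^Tx')(\mathbf q_1-y^Ty')\big];\tag{24}
$$

see [1, Theorem 2]. The quasi-measure in the proof of [1, Theorem 3] equals $\gamma_{22}^{(r)}$ when $\mathbf m_2=\mathbf m_1$.

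The outer levels only randomize $\mu$, and Theorems 1 and 2 are uniform in $\mu$. This gives two corollaries.

**Corollary 1.** *In the binary setting of Section 2, for all $r,t,\mathbf p,\mathbf q,\mathbf m,\beta,s,\mathcal X,\mathcal Y$ as above,*

$$
\mathbb E^{(r)}\big(R-\|\hat x\|^2/n\big)^2\le K(\kappa,P)\,\varepsilon_n(p).
$$

*Proof.* Apply Theorem 1 conditionally on the weight (23). ∎

The center $\|\hat x\|^2/n$ may depend on the reference. In the spherical setting it can be replaced by a constant.

**Corollary 2.** *In the spherical setting of Section 3, let $p>1$ and $F(\delta)=\kappa\delta$, with $\kappa$ in a compact interval $I\subset(0,\infty)$. Let $\mathcal X,\mathcal Y$ consist of unit vectors, and let $\beta=\beta_0\sqrt n$. Then*

$$
\operatorname{Var}^{(r)}(R)\le K\Big(\operatorname{Var}^{(r)}(\delta)+\frac1n\Big),\qquad \int_I\operatorname{Var}^{(r)}(R)\,d\kappa\le Kn^{-1/4},
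$$

*where $K$ depends only on $p,s,\beta_0,\mathbf m,I$, and the other parameters are held fixed in the integral. Moreover, $|\phi_{22}^{(r)}|\le K\operatorname{Var}^{(r)}(R)^{1/2}$ whenever $\mathbf p_1=\mathbb E^{(r)}R$.*

*Proof.* By Theorem 2, $R$ differs from a fixed Lipschitz function of $(\delta,\delta')$ by an error of mean square at most $K/n$. This proves the first bound. The last bound follows from (24) and the Cauchy–Schwarz inequality.

For the integral we use the usual convexity argument. Let $\mathcal F(\kappa)=\log\zeta_r/(np\mathbf m_r)$. The function $n\mathcal F$ is obtained from $n\kappa\delta$ by successive operations $X\mapsto c^{-1}\log\int e^{cX}$, with $c=1,p\mathbf m_1,\dots,p\mathbf m_r$. After each operation, the second derivative in $\kappa$ is the tilted mean of $X''$ plus $c$ times the tilted variance of $X'$. By the law of total variance,

$$
\mathcal F'=\mathbb E^{(r)}(\delta\mid G,\mathcal U_{r+1}),\qquad \mathcal F''\ge\frac nK\operatorname{Var}^{(r)}(\delta\mid G,\mathcal U_{r+1}).
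$$

Since $|\mathcal F'|\le1$, the conditional variance has integral at most $K/n$.

Let $\bar{\mathcal F}$ be the mean of $\mathcal F$. As $\mathcal F$ is $K/\sqrt n$-Lipschitz in $(G,\mathcal U_{r+1})$, the Gaussian Poincaré inequality bounds its variance by $K/n$. For $b>0$, convexity gives

$$
|\mathcal F'(\kappa)-\bar{\mathcal F}'(\kappa)|\le\frac1b\sum_{v\in\{\kappa,\kappa\pm b\}}|\mathcal F(v)-\bar{\mathcal F}(v)|+\bar{\mathcal F}'(\kappa+b)-\bar{\mathcal F}'(\kappa-b).
$$

The left side is at most $2$. Taking expectations and integrating shows that $\int_I\operatorname{Var}(\mathcal F')\,d\kappa\le K/(b\sqrt n)+Kb$. Choose $b=n^{-1/4}$ and apply the first bound. ∎

## 5 TAP equations around the reference

We return to binary references, with fixed $\kappa>0$ and $p\ge1$, and now use the bilinear structure. Fix $\alpha>0$, let $2\le m\le\alpha n$, and let $u\in C^3(\mathbb R)$ have bounded $u',u'',u'''$. Take

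$$
\mu(x)=\exp\sum_{k=1}^mu(S_k),\qquad S_k=\frac{(Gx)_k}{\sqrt n}.\tag{25}
$$

This is the binary perceptron with a smooth potential. It includes (2) with $\mathcal X=\{-1,1\}^n$, $\mathcal Y=\{-1,1\}^m$, $\beta=\beta_0/\sqrt n$ and any $s\ne0$, for which $u(S)=s\log(2\cosh\beta_0S)$. The case $s=1$ is the Little model.

In this section $\mathbb E$ averages over $G$ and then $\bar x\sim\gamma_{00}$. With $z$ standard normal, set

$$
q=\frac{\|\hat x\|^2}n,\qquad \hat y_k=\langle u'(S_k)\rangle,\qquad \omega_k=\frac{(G\hat x)_k}{\sqrt n}-(1-q)\hat y_k,\qquad \Lambda_q(\omega)=\log\mathbb E_ze^{u(\omega+\sqrt{1-q}\,z)}.
$$

**Theorem 3.** *For every such $\alpha,u,\kappa$ and every $p\ge1$, as $n\to\infty$, uniformly in $k$ and $i$,*

$$
\mathbb E\big(\hat y_k-\Lambda_q'(\omega_k)\big)^2\to0,\tag{26}
$$

$$
\mathbb E\Big(\hat x_i-\tanh\Big(\kappa\bar x_i+\frac{(G^T\hat y)_i}{\sqrt n}-\frac{\hat x_i}n\sum_{k=1}^m\Lambda_q''(\omega_k)\Big)\Big)^2\to0.\tag{27}
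$$

*In the case $\mathcal Y=\{-1,1\}^m$, the variance of $y^Ty'/n$ given $(G,\bar x)$ also tends to zero in mean.*

*Proof.* We follow the cavity method [14, 15], with Theorem 1 in place of a high temperature assumption. Two facts are used in both cavity steps.

***Changing the reference measure.*** Write $\mu=\mu^\circ e^H$, where $\mu^\circ$ does not involve a certain part $g$ of $G$. Assume that for each $c>0$ and all large $n$, $\mathbb E_ge^{c|H(x)|}$ is bounded uniformly in $n$, in $x$ and in the rest of $G$.

Let $\mathbb P^\circ$ be the law under which $G$ is Gaussian and $(\bar x,x,x')$ is drawn from the measure $\gamma_{22}$ of $\mu^\circ$. Under $\mathbb P^\circ$, the part $g$ is independent of everything else. We write $X\approx X'$ if $X-X'\to0$ in $\mathbb P^\circ$-probability.

With respect to $\mathbb P^\circ$, the true law of $(G,\bar x)$ has density

$$
\frac{\langle e^H\rangle_\circ^p}{\sum_{\bar x}\gamma_{00}^\circ(\bar x)\langle e^H\rangle_\circ^p}.
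$$

By the Cauchy–Schwarz and Jensen inequalities, its second moment is at most $(\mathbb E^\circ e^{4pH}\,\mathbb E^\circ e^{-4pH})^{1/2}$, which is bounded. So a relation $\approx$ between functions of $(G,\bar x)$ also holds in probability under the true law.

The same moment bounds make $1/\langle e^H\rangle_\circ$ tight and the integrands below uniformly integrable. We may therefore substitute relations $\approx$ into $\langle\cdot\rangle=\langle\,\cdot\,e^H\rangle_\circ/\langle e^H\rangle_\circ$ and into its two-replica version.

***Gaussian projections.*** This step is classical; see [20]. Let $v=v(x)$ be a vector of bounded norm that does not involve $g$. Put $\hat v=\langle v\rangle_\circ$ and $\varsigma^2=\langle\|v-\hat v\|^2\rangle_\circ$, and suppose that

$$
v(x)^Tv(x')\approx\|\hat v\|^2,\qquad\|v(x)\|^2\approx\|\hat v\|^2+\varsigma^2.\tag{28}
$$

Let $g$ consist of standard normal vectors $g_1,g_2$, and let $z_1,z_2$ be independent standard normals. For every continuous $\phi$ of at most exponential growth,

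$$
\big\langle\phi(g_1^Tv,g_2^Tv)\big\rangle_\circ\approx\mathbb E_z\,\phi(g_1^T\hat v+\varsigma z_1,\ g_2^T\hat v+\varsigma z_2).\tag{29}
$$

The same holds with one vector in place of two.

To prove (29), square the difference and integrate over $g$. Each of the three resulting terms is an average of the same continuous function of a bounded $2\times2$ covariance matrix. Averaging (28) over $x'$ gives $v^T\hat v\approx\|\hat v\|^2$. Thus all three matrices have diagonal entries $\approx\|\hat v\|^2+\varsigma^2$ and off-diagonal entries $\approx\|\hat v\|^2$. Their coefficients are $1,-2,1$, so the terms cancel in the limit.

***(i) Removing two rows.*** Let $g_1,g_2$ be the first two rows of $G$, let $H=u(S_1)+u(S_2)$, and let $v=x/\sqrt n$. Theorem 1 applied to $\mu^\circ$ gives (28). It follows also that $q=\langle R\rangle\approx\|\hat v\|^2=1-\varsigma^2$.

Put $\omega_k^\circ=g_k^T\hat v$, which is tight, and define

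$$
\mathcal T_\omega\phi=e^{-\Lambda_q(\omega)}\,\mathbb E_z\big[(\phi e^u)(\omega+\sqrt{1-q}\,z)\big].
$$

By (29),

$$
\langle\phi_1(S_1)\phi_2(S_2)\rangle\approx\mathcal T_{\omega_1^\circ}\phi_1\cdot\mathcal T_{\omega_2^\circ}\phi_2 .\tag{30}
$$

Differentiation and Gaussian integration by parts give

$$
\mathcal T_\omega u'=\Lambda_q'(\omega),\qquad \mathcal T_\omega\,\mathrm{id}=\omega+(1-q)\Lambda_q'(\omega),\qquad \mathcal T_\omega(u''+u'^2)=\Lambda_q''(\omega)+\Lambda_q'(\omega)^2 .
$$

The first two identities show that $\hat y_1\approx\Lambda_q'(\omega_1^\circ)$ and $\omega_1\approx\omega_1^\circ$. Since the rows are exchangeable and $u'$ is bounded, (26) follows. The third identity shows that

$$
\mathbb E\Big|\langle\Xi\rangle-\frac1n\sum_k\Lambda_q''(\omega_k)\Big|\to0,\qquad \Xi=\frac1n\sum_k\big(u''(S_k)+u'(S_k)^2-u'(S_k)u'(S_k')\big),\tag{31}
$$

where $S_k'=(Gx')_k/\sqrt n$.

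For bounded continuous $\phi$, (30) also shows that $\langle\phi(S_1)\phi(S_2)\rangle-\langle\phi(S_1)\rangle\langle\phi(S_2)\rangle\to0$ in mean. Summing over pairs of rows, the $\langle\cdot\rangle$-variances of

$$
\frac1n\sum_k\phi(S_k)\qquad\text{and}\qquad\frac1n\sum_k\phi(S_k)\phi(S_k')\tag{32}
$$

tend to zero in mean.

When $\mathcal Y=\{-1,1\}^m$, the coordinates $y_k$ are independent given $x$, with means $\tanh\beta_0S_k$. So (32) proves the last assertion of the theorem.

***(ii) Removing one column.*** Let $g$ be the last column of $G$. Obtain $\mu^\circ$ and $S_k^\circ$ from (25) by setting $g=0$. The proof of (32) applies to this model as well, with $(x_1,\dots,x_{n-1})/\sqrt n$ in place of $x/\sqrt n$. Hence the vector $v=(u'(S_k^\circ))_{k\le m}/\sqrt n$ satisfies (28), and

$$
\frac1n\sum_ku''(S_k^\circ)\approx c_0,\qquad c_0=\Big\langle\frac1n\sum_ku''(S_k^\circ)\Big\rangle_\circ .
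$$

Set

$$
H=\sum_k\big(u(S_k)-u(S_k^\circ)\big),\qquad \Theta=\frac1{\sqrt n}\sum_kg_ku'(S_k).
$$

Both are bounded in absolute value by $|g^Tv|+\|u''\|_\infty\|g\|^2/n$, so the exponential moment assumption holds.

Expand around $S_k^\circ$, using $S_k-S_k^\circ=g_kx_n/\sqrt n$. Since $n^{-3/2}\sum_k|g_k|^3\approx0$ and $n^{-1}\sum_k(g_k^2-1)u''(S_k^\circ)\approx0$, we obtain

$$
H\approx x_n\,g^Tv+c_0/2,\qquad\Theta\approx g^Tv+c_0x_n .
$$

Under $\langle\cdot\rangle_\circ$, the spin $x_n$ is independent of $v$ and has weights $e^{\kappa\bar x_nx_n}$. With $h=g^T\hat v$, relation (29) therefore gives

$$
\hat x_n\approx\tanh(\kappa\bar x_n+h),\qquad \frac{(G^T\hat y)_n}{\sqrt n}=\langle\Theta\rangle\approx h+(\varsigma^2+c_0)\hat x_n .\tag{33}
$$

Finally, setting $g=0$ changes $\Xi$ by $O(n^{-3/2}\sum_k|g_k|)$. Thus $\Xi\approx\varsigma^2+c_0$, and so $\langle\Xi\rangle\approx\varsigma^2+c_0$. Eliminate $h$ from (33), pass to the true law, and use (31). This proves (27) for $i=n$, and exchangeability of the columns gives it for every $i$. ∎

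## 6 Conclusion

Local entropy calculations, including the stationarized interpolation of [1], treat the system around a reference as replica symmetric. For binary references we showed that this holds in every model exactly when $p\ge1$. We also determined the worst-case order of the overlap variance on both sides of the threshold and across the critical window. For spherical references and $p>1$, the overlap obeys the model-independent relation (22). These conclusions hold along the whole interpolating path and at every lifting level. In the binary case they yield the TAP equations without any restriction on temperature or density.

The results concern replicas that share a reference. Overlaps between different references may still break replica symmetry, and the hypotheses that [1] places on them are not verified here. Our couplings are also soft. Local entropies at an exactly prescribed distance, and references that must themselves be solutions, are not covered.
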